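# A short proof of identification of the overall effect under multiple versions of treatment

Claude

*Autonomous unpublished manuscript*

**Abstract**

VanderWeele and Hernán showed that, when a treatment has several versions, covariate adjustment identifies its overall effect without data on version. The assumptions are consistency for the outcome and for the version, conditional exchangeability, and positivity. Their proof decomposes a conditional mean over the versions and then reassembles it. We give a proof under the same assumptions that omits both operations. It consists of a substitution for each individual, followed by the usual adjustment argument. Both ingredients are standard, and the contribution is the shorter route. Because the proof never conditions on version, it applies unchanged to arbitrary sets of versions and arbitrary covariates, provided the potential outcomes being compared are integrable. We also give a brief proof of the companion result on dichotomized treatments, for countably many versions.

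## 1. Introduction

Writing $Y(a)$ for the outcome under treatment $a$ ordinarily presumes that it does not matter how the treatment is delivered (Rubin, 1980). This often fails. The outcome of an operation, for instance, may depend on the surgeon. Cole and Frangakis (2009) and VanderWeele (2009) therefore indexed potential outcomes by both the treatment and its version. With this notation, VanderWeele and Hernán (2011, Theorem 3; 2013, Proposition 3) proved that the ordinary adjustment formula still has a causal meaning. Under consistency, exchangeability and positivity, it gives the effect of assigning treatment while leaving each individual's version to be determined as it naturally would be. We take this to be the main theorem of their paper, and we refer to the 2011 text as VH.

The proof in VH conditions on the counterfactual version, converts each resulting term to an observed quantity, and sums the version out again. Béal and Latouche (2020) also prove the theorem, and describe their proof as derived mostly from that one. Our purpose is to show that the passage through the versions is unnecessary. An individual who received treatment $a$ received it in his or her natural version, so the observed outcome already equals the potential outcome whose mean is sought. What remains is the adjustment argument for a treatment with one version (Rosenbaum and Rubin, 1983; Robins, 1986).

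The substitution has clear precedents, and we claim no priority for it. The closest is the discussion by Hernán and VanderWeele (2011) of consistency for compound treatments in terms of the version received. Pearl (2010) argued that consistency is a theorem in structural models. In mediation analysis, the same nesting of counterfactuals appears as the composition assumption (VanderWeele and Vansteelandt, 2009). More recently, Rubinstein et al. (2026) equated the potential outcome of a treated unit under a coarsened treatment with its outcome under the version received. Yoshikawa and Kawano (2026) noted that consistency passes to groups of versions having identical potential outcomes, a restriction not needed here.

Section 2 sets out the notation and assumptions. Section 3 states the theorem and compares the two proofs. Section 4 treats dichotomization, Section 5 gives an illustration, and Section 6 concludes. Complete proofs are in the Appendix.

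## 2. Potential Outcomes and the Two Consistency Assumptions

All variables refer to an individual drawn at random from the population. Let $A$ be the treatment, $Y$ the outcome and $X=(C,W)$ the covariates. In VH, $W$ contains causes of treatment or version that affect the outcome only through these, and $C$ contains the other covariates. The division plays no part in the proof.

Treatment $a$ has a set $\mathcal K^a$ of versions, on which we place no restriction. For an individual with $A=a$, let $K^a$ be the version received. For any individual, let $K^a(a)$ be the version that would be received under treatment $a$, and let $Y(a,k)$ be the outcome under version $k$ of that treatment. Define

$$Y(a)=Y(a,K^a(a)).$$

The overall effect of $a$ relative to $a^*$ is $\mathrm E\{Y(a)\}-\mathrm E\{Y(a^*)\}$.

We use four assumptions, all made in VH. The first two are consistency for the outcome and for the version:

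$$Y=Y(a,K^a)\quad\text{whenever }A=a, \tag{1}$$

$$K^a=K^a(a)\quad\text{whenever }A=a. \tag{2}$$

The other two are exchangeability and positivity:

$$Y(a)\perp\!\!\!\perp A\mid X, \tag{3}$$

$$\pi_a(X):=pr(A=a\mid X)>0\quad\text{almost surely}. \tag{4}$$

Assumptions (1) and (3) are equations (3) and (9) of VH. Assumption (2) is stated in their Section 2, and positivity is stated directly after their Theorem 3. We do not assume that $Y=Y(a)$ when $A=a$. This will be derived.

Write $I_a$ for the indicator of $A=a$. Under (4), the regression of the outcome on the covariates in treatment group $a$ is

$$\mathrm E(Y\mid A=a,X)=\frac{\mathrm E(YI_a\mid X)}{\pi_a(X)}. \tag{5}$$

For discrete $X$ this is the elementary conditional mean. Equalities between conditional expectations are understood to hold almost surely.

## 3. Identification of the Overall Treatment Effect

**Theorem 1** (VH, Theorem 3). *Suppose that $Y(a)=Y(a,K^a(a))$ is well defined for every individual and is an integrable random variable, and that (1)–(4) hold. Then $\mathrm E(Y\mid A=a,X)=\mathrm E\{Y(a)\mid X\}$. If the same hypotheses hold for $a^*$, then*

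$$\mathrm E\{Y(a,K^a(a))\}-\mathrm E\{Y(a^*,K^{a^*}(a^*))\}=\mathrm E\{\mathrm E(Y\mid A=a,X)\}-\mathrm E\{\mathrm E(Y\mid A=a^*,X)\}.$$

For discrete covariates the right side is

$$\sum_{c,w}\mathrm E(Y\mid a,c,w)\,pr(c,w)-\sum_{c,w}\mathrm E(Y\mid a^*,c,w)\,pr(c,w).$$

This is the formula of VH, whose statement prints the summation index as $c$ but whose proof sums over $(c,w)$. Integrability only makes explicit that the means being compared exist. The theorem is thus obtained at full strength.

The only step of the proof that mentions versions is the following. For an individual with $A=a$,

$$Y=Y(a,K^a)=Y(a,K^a(a))=Y(a). \tag{6}$$

The proof in VH is a chain of seven equalities after the definition of $Y(a)$. Five of them serve to establish that $\mathrm E\{Y(a)\mid a,c,w\}=\mathrm E(Y\mid a,c,w)$. They do so by way of two conditional distributions, those of $K^a(a)$ and $K^a$, and three version-specific conditional means. By (6), the two sides of this equation are averages of the same numbers over the same individuals. None of the five auxiliary quantities is needed, and neither is the sum over versions.

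Removing the sum also widens the scope of the argument. VH work with finite sets of versions. To carry their calculation over to a dose, or to an entire dosing history, one would need conditional distributions on $\mathcal K^a$ and some care with events of probability zero. Identity (6) holds individual by individual, whatever $\mathcal K^a$ may be.

Each of (1)–(4) is used at a single point in the proof. Examples in the Appendix show that none of the four can be dropped.

## 4. When Treatment Is Defined by Dichotomizing the Version

VH also consider an underlying treatment $K$ whose values are partitioned into sets $V_0$ and $V_1$, with $A=a$ when $K\in V_a$. Their Theorem 8 concerns this setting, and has been applied, for example, to pathogen strains (Gonçalves, 2026). In this section $Y(k)$ is the outcome under $K=k$, and $L$ is a set of covariates.

**Theorem 2** (VH, Theorem 8). *Let $K$ take countably many values, and let $Y$ and each $Y(k)$ be integrable. Suppose that, for every $k$, $Y=Y(k)$ whenever $K=k$, and $Y(k)\perp\!\!\!\perp K\mid L$. If $pr(A=a\mid L)>0$ almost surely, then*

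$$\mathrm E(Y\mid A=a,L)=\sum_k\mathrm E\{Y(k)\mid L\}\,pr(K=k\mid A=a,L). \tag{7}$$

When positivity holds for both $a=1$ and $a=0$ and the averages exist, averaging (7) over $L$ and subtracting gives the contrast in VH, with the sum over $k$ written explicitly. The adjusted contrast therefore compares two arms of a trial, each of which draws a version at random from those observed in the corresponding group, given $L$.

The proof repeats the calculation for Theorem 1 on the event $K=k$. The saving over VH is small here, since the conclusion itself is a sum over versions.

Countability is implicit in the notation of VH, and it cannot simply be omitted. The Appendix gives a continuous $K$ that satisfies the other hypotheses but for which the integral form of (7) fails. Difficulties of this kind are well known; see Gill and Robins (2001).

## 5. Illustration

We modify the health plan example of VH so that the version is a continuous dose. Let $W$ be binary with $pr(W=1)=1/2$, and let $pr(A=1\mid W)=0.2+0.4W$. Let $U$ be an unmeasured characteristic, uniform on $(0,1)$ and independent of $(A,W)$. Take

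$$K^1(1)=W+U,\qquad Y(1,k)=kU,$$

and generate the data of treated individuals by (1) and (2).

Every dose has probability zero, and the relation between dose and outcome is confounded by $U$. Neither fact matters for Theorem 1, because $Y(1)=(W+U)U$ is independent of $A$ given $W$. The regression among the treated is $\mathrm E(Y\mid A=1,W)=W/2+1/3$. Its population average is $7/12$, which is $\mathrm E\{Y(1)\}$. Since $pr(W=1\mid A=1)=3/4$, the unadjusted mean among the treated is instead $17/24$.

## 6. Discussion

The two consistency assumptions together imply ordinary consistency for $Y(a,K^a(a))$. Once this is noted, identifying the overall effect is the same problem as identifying the effect of a treatment with one version. The resulting proof is simpler than the written proofs of the theorem known to us. It is elementary enough that others may well have noticed it, and we make no claim to the contrary.

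The substantive cautions in VH are unaffected. Because $Y(a)$ depends on $K^a(a)$, assumption (3) generally requires adjustment for common causes of treatment and version. The effect identified also remains specific to the way versions are allocated in the population studied.

## Appendix

### Proofs of Theorems 1 and 2

**Proof of Theorem 1.** When $A=a$, assumptions (1) and (2) give $Y=Y(a,K^a)=Y(a,K^a(a))=Y(a)$. Thus $YI_a=Y(a)I_a$, which is integrable, and

$$\mathrm E(YI_a\mid X)=\mathrm E\{Y(a)I_a\mid X\}=\mathrm E\{Y(a)\mid X\}\,\pi_a(X)\qquad\text{by (3).}$$

Dividing by $\pi_a(X)$, as (4) permits, gives $\mathrm E(Y\mid A=a,X)=\mathrm E\{Y(a)\mid X\}$. Take expectations, and subtract the same identity for $a^*$. ∎

**Proof of Theorem 2.** Let $J_k$ be the indicator of $K=k$. Consistency gives $YJ_k=Y(k)J_k$, so by conditional independence

$$\mathrm E(YJ_k\mid L)=\mathrm E\{Y(k)\mid L\}\,pr(K=k\mid L).$$

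Sum over $k\in V_a$. The left sides add to $\mathrm E(YI_a\mid L)$, by dominated convergence with bound $|Y|$. Now divide by $pr(A=a\mid L)$. This gives (7), because $pr(K=k\mid A=a,L)$ equals $pr(K=k\mid L)/pr(A=a\mid L)$ for $k\in V_a$ and is zero otherwise. ∎

### Examples Showing That the Assumptions Are Needed

For Theorem 1, let $a=1$, let $A$ be a fair coin, and let $Y(1,k)=k$ for $k\in\{1,2\}$. Let $Y=2$ for every treated individual. In the first three examples there are no covariates, so the adjusted mean is 2.

- *Only (1) fails.* Take $K^1(1)=1$ for everyone and $K^1=1$ for the treated. Then $\mathrm E\{Y(1)\}=1$.
- *Only (2) fails.* Take $K^1(1)=1$ for everyone and $K^1=2$ for the treated. Then $\mathrm E\{Y(1)\}=1$.
- *Only (3) fails.* Take $K^1(1)=1+A$, with $K^1=2$ for the treated. Then $\mathrm E\{Y(1)\}=3/2$.
- *Only (4) fails.* Add to the previous example a covariate $X$ equal to $A$, so that (3) holds. Replacing $K^1(1)$ by the constant 2 preserves (1)–(3) and the observed data, but changes $\mathrm E\{Y(1)\}$ from $3/2$ to 2. The mean is therefore not identified.

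For Theorem 2, let $K$ be uniform on $[0,1]$, with no covariates, and let $V_1=(1/2,1]$. Put $Y(k)=1$ if $K=k$ and $k>1/2$, and $Y(k)=0$ otherwise. Let $Y=Y(K)$, so that consistency holds and $Y=A$. Each $Y(k)$ is almost surely zero, and hence independent of $K$. Yet $\mathrm E(Y\mid A=1)=1$, whereas the integral of $\mathrm E\{Y(k)\}$ against the distribution of $K$ given $A=1$ is 0.
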